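\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Short Proof that Interconnected Observers\\ Can Reduce the Local $H_\infty$ Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Sanfelice proved that, if a linear matrix inequality (LMI) is feasible, a stable Luenberger observer with noise gain $\gamma_L>0$ can be replaced by $N>1$ interconnected observers that meet the same convergence specification and have local $H_\infty$ gains at most $\gamma_L$, with strict inequality at no fewer than $N-1$ nodes. The gains are measured from the stacked vector of the nodes' noises. We prove this theorem in a few lines and without the LMI: a node that averages $d$ copies of the given observer has gain exactly $\gamma_L/\sqrt d$. Averaging does not attenuate a noise shared by all nodes. For that case, a second short argument shows that, when the LMI holds, a small rescaling of the Luenberger gain improves every node while keeping the eigenvalues in the prescribed open half-plane.
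\end{abstract}

\section{Introduction}

Let the state $x\in\mathbb R^n$ of the plant
\begin{equation}\label{eq:plant}
\dot x=Ax,\qquad y=Cx+m
\end{equation}
be estimated from the noisy output $y\in\mathbb R^p$ by a Luenberger observer \cite{Luenberger},
\[
\dot{\hat x}_L=A\hat x_L-K_L(C\hat x_L-y).
\]
The error $e_L:=\hat x_L-x$ obeys
\begin{equation}\label{eq:errorL}
\dot e_L=\tilde A_Le_L+K_Lm,\qquad \tilde A_L:=A-K_LC .
\end{equation}
The matrix $K_L$ thus determines both the speed of convergence and the $H_\infty$ gain $\gamma_L$ from $m$ to $e_L$, and speed is usually paid for in noise. Li and Sanfelice \cite{LS} showed that a network of agents, each with its own measurement, can meet the same speed specification with a smaller gain. This note gives a simpler proof of their theorem.

\subsection{Related work}

The result in question is the general improvement guarantee of \cite[Section~3.6]{LS}, restated below as Theorem~\ref{thm:LS}. The only earlier proof we know is the original one. It injects the innovation of one agent into all the others, computes the resulting transfer function by block inversion, and bounds its blocks separately by the triangle inequality. An LMI hypothesis, converted into an $H_\infty$ bound by the bounded real lemma, then makes the estimate strict. LMI designs for other distributed $H_\infty$ estimation problems can be found in \cite{Ugrinovskii,Jiao}.

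Our ingredients are classical. The first is the square-root law for the mean of repeated measurements, in its deterministic form. Averages of uncoupled observers already appear in \cite[Appendix~D]{LS}, where they are set aside because they do not help against a constant noise common to the agents. Our observation is that they do suffice for the gain that appears in the theorem. Our treatment of common noise uses the calculation behind the easy direction of the Kalman--Yakubovich--Popov lemma \cite{Rantzer}, followed by a standard passivity estimate \cite{DV}. Both steps are written out.

\subsection{Contributions}

\begin{enumerate}
\item[1)] We derive the theorem of \cite{LS} from one identity, with no coupling gain, block inversion, or bounded real lemma. The LMI is not needed, the eigenvalues are unchanged, and on the complete graph all $N$ agents have local gain $\gamma_L/\sqrt N$ (Theorem~\ref{thm:main}).
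\item[2)] The proof in \cite{LS} gives more than its statement, since it also covers common noise. Under the same LMI, we obtain this additional conclusion for every agent by rescaling $K_L$. Here the eigenvalues may move, but they stay in the prescribed region (Theorem~\ref{thm:common}). The proof of 1) does not depend on this result.
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:example} shows the idea on a scalar plant. Section~\ref{sec:main} contains the definitions, statements, and proofs. Section~\ref{sec:discussion} examines sharpness and the meaning of the LMI.

\section{Motivational Example}\label{sec:example}

Take the scalar data $A=-1/2$, $C=1$, $K_L=2$ of \cite[Section~2]{LS}. The transfer function of \eqref{eq:errorL} is $2/(s+5/2)$, so $\gamma_L=0.8$. Let two agents run this observer on the measurements $x+m_1$ and $x+m_2$. The mean of their errors satisfies \eqref{eq:errorL} with input $(m_1+m_2)/2$. The map $(m_1,m_2)\mapsto(m_1+m_2)/2$ has Euclidean operator norm $1/\sqrt2$. Hence the gain of the mean is $0.8/\sqrt2\approx0.57$, and the pole is still at $-5/2$.

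The triangle inequality would give only $0.4+0.4=0.8$. In the original proof, the coupling and the LMI serve to push this bound below $0.8$. Once the norm is computed exactly, neither is required.

\section{Local Gains of Interconnected Observers}\label{sec:main}

\subsection{Notation and graphs}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $X^*$ for the conjugate transpose, so that $|X|^2=|XX^*|$. The $H_\infty$ gain of a stable transfer matrix $T$ is $\|T\|_\infty:=\sup_{\Re s=0}|T(s)|$. For $K\in\mathbb R^{n\times p}$ and $\sigma\ge0$, put
\[
T_K(s):=(sI-A+KC)^{-1}K,\qquad \mathcal D:=\{s\in\mathbb C:\Re s<-\sigma\}.
\]
We abbreviate $T_L:=T_{K_L}$, so that $\gamma_L=\|T_L\|_\infty$.

The agents are the nodes $1,\dots,N$ of a digraph $\Gamma$. As in \cite{LS}, every node has a self-loop. The set of nodes with an edge into $i$ is $\mathcal I(i)$. It contains $i$, and its cardinality is denoted by $d_i$.

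\subsection{Observer structure}

Agent $i$ measures $y_i=Cx+m_i$. Given gains $K_{ij}\in\mathbb R^{n\times p}$, the interconnected observers of \cite{LS} and their local estimates are
\[
\dot{\hat x}_i=A\hat x_i-\sum_{j\in\mathcal I(i)}K_{ij}(C\hat x_j-y_j),\qquad
\bar x_i=\frac1{d_i}\sum_{j\in\mathcal I(i)}\hat x_j .
\]
The errors $e_i:=\hat x_i-x$ and $\bar e_i:=\bar x_i-x$ satisfy
\begin{equation}\label{eq:error}
\dot e_i=Ae_i-\sum_{j\in\mathcal I(i)}K_{ij}(Ce_j-m_j),\qquad
\bar e_i=\frac1{d_i}\sum_{j\in\mathcal I(i)}e_j .
\end{equation}
Let $T_i=[\,T_{i1}\ \cdots\ T_{iN}\,]$ be the transfer matrix from $m=(m_1,\dots,m_N)$ to $\bar e_i$. The \emph{local $H_\infty$ gain} of agent $i$ is $\|T_i\|_\infty$. This is the quantity used in \cite{LS}; see footnote~2 and Sections~3.3 and~3.6 there. It is a worst-case gain and involves no statistical assumption on $m$.

\subsection{Smaller local $H_\infty$ gain by averaging}

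\begin{theorem}[Li and Sanfelice]\label{thm:LS}
Let $\sigma\ge0$, let the eigenvalues of $\tilde A_L$ lie in $\mathcal D$, and let $\gamma_L>0$. Suppose that some $\alpha\in\mathbb R$ and $P=P^\top>0$ satisfy
\begin{equation}\label{eq:LMI}
M:=\begin{bmatrix}
\tilde A_L^\top P+P\tilde A_L & PK_LC & -\alpha I\\
C^\top K_L^\top P & -I & (1+\alpha)I\\
-\alpha I & (1+\alpha)I & -I
\end{bmatrix}<0 .
\end{equation}
Then, for each $N>1$, one can choose $\Gamma$ and the $K_{ij}$ so that the eigenvalues of \eqref{eq:error} lie in $\mathcal D$ and $\|T_i\|_\infty\le\gamma_L$ for all $i$, with strict inequality for at least $N-1$ agents.
\end{theorem}

We prove the following stronger statement.

\begin{theorem}\label{thm:main}
Let $\tilde A_L$ be Hurwitz. On any digraph with a self-loop at each node, choose $K_{ii}=K_L$ and $K_{ij}=0$ for $j\ne i$. Then \eqref{eq:error} has the same set of eigenvalues as $\tilde A_L$, and
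\[
\|T_i\|_\infty=\frac{\gamma_L}{\sqrt{d_i}},\qquad i=1,\dots,N .
\]
\end{theorem}

\begin{proof}
The error equations become $\dot e_j=\tilde A_Le_j+K_Lm_j$ for $j=1,\dots,N$, which gives the eigenvalues. They also give $T_{ij}=T_L/d_i$ for the $d_i$ indices $j\in\mathcal I(i)$, and $T_{ij}=0$ otherwise. Hence, at every point of the imaginary axis,
\[
T_iT_i^*=\sum_{j=1}^N T_{ij}T_{ij}^*=\frac1{d_i}\,T_LT_L^* .
\]
Taking norms and then the supremum yields $\|T_i\|_\infty^2=\gamma_L^2/d_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LS}]
Apply Theorem~\ref{thm:main} to the complete graph. The eigenvalues remain in $\mathcal D$, and every agent has gain $\gamma_L/\sqrt N<\gamma_L$.
\end{proof}

\begin{remark}
A dense graph is not necessary. The proof in \cite{LS} uses the star $\mathcal I(i)=\{1,i\}$. On that graph, Theorem~\ref{thm:main} gives $\gamma_L$ at agent $1$ and $\gamma_L/\sqrt2$ at the other $N-1$ agents. One additional edge into agent $1$ brings its gain to $\gamma_L/\sqrt2$ as well.
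\end{remark}

\subsection{Smaller gain under common noise}

Theorem~\ref{thm:LS} is now fully proved, and we turn to the extra information in its original proof. That proof bounds
\[
\eta_i:=\sum_{j=1}^N\|T_{ij}\|_\infty .
\]
This number dominates both $\|T_i\|_\infty$ and the gain $\|\sum_jT_{ij}\|_\infty$ from a common noise $m_1=\dots=m_N$. The design in Theorem~\ref{thm:main} has $\eta_i=\gamma_L$. Under the LMI, rescaling $K_L$ makes every $\eta_i$ smaller.

\begin{theorem}\label{thm:common}
Assume the hypotheses of Theorem~\ref{thm:LS}, including \eqref{eq:LMI}. For all sufficiently small $\delta>0$, the gain $K:=K_L/(1-\delta\alpha)$ places the eigenvalues of $A-KC$ in $\mathcal D$ and satisfies $\|T_K\|_\infty<\gamma_L$. Consequently, on any digraph with a self-loop at each node, the choice $K_{ii}=K$ and $K_{ij}=0$ for $j\ne i$ places the eigenvalues of \eqref{eq:error} in $\mathcal D$ and gives $\eta_i<\gamma_L$ for all $i$.
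\end{theorem}

\begin{proof}
Since $\mathcal D$ is open and $K\to K_L$ as $\delta\to0$, the eigenvalues of $A-KC$ lie in $\mathcal D$ for small $\delta$. Choose $\varepsilon>0$ with $M\le-\varepsilon I$, and fix $s$ with $\Re s=0$.

For $u\in\mathbb C^n$, put $z:=T_L(s)Cu$, so that $\tilde A_Lz+K_LCu=sz$. At the vector $\xi=(z,u,u)$,
\begin{equation}\label{eq:form}
\tfrac12\,\xi^*M\xi=\Re\, z^*P(\tilde A_Lz+K_LCu)+\alpha\Re\, u^*(u-z).
\end{equation}
The first term on the right is $(\Re s)\,z^*Pz=0$. Since $|\xi|^2\ge2|u|^2$, it follows that
\begin{equation}\label{eq:passive}
\alpha\Re\, u^*(u-z)\le-\varepsilon|u|^2 .
\end{equation}
Now take $u=T_K(s)v$ with $v\in\mathbb C^p$, which means that
\[
K_Lv=(1-\delta\alpha)(sI-A)u+K_LCu=(sI-\tilde A_L)u-\delta\alpha(sI-A)u .
\]
As $(sI-A)u=(sI-\tilde A_L)(u-z)$, this says $T_L(s)v=u-\delta\alpha(u-z)$. By \eqref{eq:passive},
\[
(1+\delta\varepsilon)|u|^2\le\Re\, u^*T_L(s)v\le\gamma_L|u|\,|v| .
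\]
Thus $\|T_K\|_\infty\le\gamma_L/(1+\delta\varepsilon)<\gamma_L$. Finally, the network consists of $N$ uncoupled copies of this observer, so it has the same eigenvalues and $\eta_i=d_i\|T_K/d_i\|_\infty=\|T_K\|_\infty$.
\end{proof}

\begin{remark}
To lower $\eta_i$ without moving the eigenvalues at all, one can combine \eqref{eq:passive} with the triangular coupling of \cite{LS}. On the star, take $K_{ii}=K_L$ for all $i$ and $K_{i1}=\delta\alpha K_L$ for $i>1$. The system \eqref{eq:error} is then block triangular with diagonal blocks $\tilde A_L$. With $S:=I-T_LC$, its transfer relations for $i>1$ are
\[
e_1=T_Lm_1,\qquad e_i=T_Lm_i+\delta\alpha Se_1,\qquad
2\bar e_i=(I+\delta\alpha S)T_Lm_1+T_Lm_i .
\]
In \eqref{eq:passive} we have $u-z=S(s)u$, so
\[
\|I+\delta\alpha S\|_\infty^2\le1-2\delta\varepsilon+\delta^2\alpha^2\|S\|_\infty^2<1
\]
for small $\delta>0$. Hence $\eta_1=\gamma_L$ and $\eta_i<\gamma_L$ for $i>1$.
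\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Sharpness}

No factor smaller than $1/\sqrt N$ can be guaranteed for all plants. Take $n=p=1$, $A=0$, $C=1$, and $K_L>\sigma$, so that $T_L(s)=K_L/(s+K_L)$ and $\gamma_L=1$. Consider any graph and gains for which \eqref{eq:error} is asymptotically stable. Under the constant noises $m_j=1$, the point $e_1=\dots=e_N=1$ is an equilibrium, so $\sum_jT_{ij}(0)=1$. The Cauchy--Schwarz and triangle inequalities give, respectively,
\[
\|T_i\|_\infty\ge\gamma_L/\sqrt N,\qquad \eta_i\ge\gamma_L .
\]
The second bound shows that the LMI cannot simply be deleted from Theorem~\ref{thm:common}.

For particular plants, coupling can do better than averaging alone. In the example of Section~\ref{sec:example}, the tuned coupling in \cite{LS} is reported to reach $0.45$.

\subsection{Plants that satisfy the LMI}

The identity \eqref{eq:form} holds for arbitrary $z$ and $u$. For real $u=z\ne0$, it turns \eqref{eq:LMI} into $z^\top PAz<0$. The LMI therefore forces $A$ itself to be Hurwitz. In particular, it cannot hold for the harmonic oscillator, although it is reported to do so in the last example of \cite[Section~3.6]{LS}. Theorem~\ref{thm:main} requires only that $\tilde A_L$ be Hurwitz, so it covers that example and unstable detectable plants as well.

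\section{Conclusion}

The guarantee of Li and Sanfelice on local $H_\infty$ gains follows from averaging identical observers, and it holds without their LMI. The LMI remains useful when the agents share the same noise. In that case it ensures that a single Luenberger observer with a rescaled gain already reduces the effect of the noise within the prescribed eigenvalue region.

\end{document}
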